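# The Price of Many Coupled Smoothness Parameters in Nonconvex Optimization: Exponential without Randomness, Polynomial with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with $m$ well-chosen step sizes, for instance one per layer, reaches an $\epsilon$-stationary point of a smooth nonconvex function within $\mathcal O(N)$ queries. Here $N=\Delta/\epsilon^2$, $\Delta$ bounds the initial gap, and gradients are measured in the norm that the step sizes define. We study the cost of not knowing these step sizes. A deterministic method can keep the bound $\mathcal O(N)$, but only with an additive overhead exponential in $m$. If the overhead must be polynomial, the best deterministic leading term is $\sqrt m\,N$, up to a factor $\mathcal O(\sqrt{\log m})$. Randomization removes this obstruction: we give a polynomial-time method that uses $\mathcal O(N)$ queries plus an overhead polynomial in $m$. It draws Gaussian step sizes and maintains a convex region of plausible covariance matrices for them.

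## 1 Introduction

This paper concerns the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and possibly nonconvex. Fix positive semidefinite matrices $P_1,\dots,P_m$ with positive definite sum. For $\theta\in\mathbb R^m_{>0}$, put
$$P_\theta=\sum_i\theta_iP_i,\qquad \|g\|_\theta^2=g^TP_\theta g,\qquad |v|_\theta^2=v^TP_\theta^{-1}v .$$
In the *block case*, the $P_i$ project onto disjoint groups of variables, and $\theta_i=1/L_i$ is the step size of group $i$.

**Definition 1.1 (Valid step sizes).** The vector $\theta$ is *valid* if $\|\nabla f(y)-\nabla f(x)\|_\theta\le|y-x|_\theta$ for all $x,y$. A point $x$ *serves* $\theta$ if $\|\nabla f(x)\|_\theta\le\epsilon$.

For valid $\theta$, the step $x-P_\theta\nabla f(x)$ lowers $f$ by at least $\frac12\|\nabla f(x)\|_\theta^2$. Tuned gradient descent therefore serves $\theta$ within $2N+1$ queries, and this order is optimal (Carmon et al., 2020). We say that a method has *ratio* $\r$ and *overhead* $B$ if, without knowing $\theta$, it serves $\theta$ within $\rho N+B$ queries for every $N$.

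The parameters are coupled. For a quadratic in two variables whose Hessian is the all-ones matrix, validity means $\theta_1+\theta_2\le1$. For $f=x_1x_2$ it means $\theta_1\theta_2\le1$. So the valid set need not have a largest element, and it need not be convex.

Okazaki, Yagishita and Hino (2026) asked whether parameter-free adaptation extends from one parameter to several coupled ones. They settled the case of the two parameters of $(L_0,L_1)$-smoothness. Their method keeps a planar region of plausible values and pays only an additive number of rejected steps. This leaves open how the cost grows with the number of parameters.

*How large must the overhead be if a method is to match tuned gradient descent on nonconvex problems with $m$ coupled parameters?*

The answer depends on whether the method may randomize. Section 2 describes two methods, and Section 3 gives the lower bound and analyzes both. Proofs of the lemmas are in Appendix A.

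### 1.1 Our Contributions

- **A lower bound.** In the block case, every deterministic method with ratio $\rho\le c\sqrt{m/\log m}$ has overhead $\exp(\Omega(m/\rho^2))$ (Theorem 3.1, Corollary 3.1).
- **A nearly matching deterministic method.** Ratio $\rho$ is attainable with an overhead whose dependence on $m$ is $\mathrm{poly}(m)\exp(\mathcal O(m\rho^{-2}\log\rho))$ (Theorem 3.2). A constant ratio therefore costs $2^{\Theta(m)}$. The same holds for blockwise $(L_0,L_1)$-smoothness (Corollary 3.2).
- **A randomized method with constant ratio and polynomial overhead** (Theorem 3.3). Together with the lower bound, this separates deterministic from randomized methods on smooth problems with exact gradients.

### 1.2 Related Work

**One step size.** Backtracking handles a single unknown constant (Armijo, 1966). For the $(L_0,L_1)$-smooth class of Zhang et al. (2020), the tuned nonconvex rate is recovered by Okazaki et al. (2026) and, with trust regions, by Diouane et al. (2026). Coordinatewise parameters appear in Crawshaw et al. (2022).

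**Many step sizes.** The closest work is the multidimensional backtracking of Kunstner et al. (2023). On strongly convex problems, it uses cutting planes to come within a factor $\sqrt{2m}$ of the best per-coordinate step sizes, with $\tilde{\mathcal O}(m)$ rejections. Its authors leave open how to obtain reliable cuts without convexity. Online scaling (Gao et al., 2025) competes with a fixed preconditioner on convex problems through regret bounds.

Without convexity, backtracking on one block at a time gives ratio $\mathcal O(m)$. Sign methods (Bernstein et al., 2018) control $\sum_i\|\nabla_if\|$ in terms of $\sum_iL_i$. That guarantee follows from ours by Cauchy–Schwarz, but the converse fails, and our lower bound does not apply to it. For nonsmooth nonconvex problems, Jordan et al. (2023) proved that randomization is necessary.

**Techniques we borrow.** The lower bound uses zero-chains and resisting rotations (Carmon et al., 2020), and smooth interpolation in the manner of Drori and Shamir (2020). The deterministic method counts failures by the halving argument of Littlestone (1988). The randomized method uses Gaussian smoothing (Nesterov and Spokoiny, 2017), and adapting a search covariance is familiar from evolution strategies (Hansen and Ostermeier, 2001). Lemmas 3.4 and 3.5 are quantitative forms of classical regularity estimates for functions with bounded Laplacian or bounded pure second derivatives.

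**Table 1.** Nonconvex problems with $m$ step sizes in a range of ratio $\Lambda$.

| Method | Ratio | Overhead |
|---|---|---|
| Backtracking, one block at a time | $\mathcal O(m)$ | $\mathcal O(m\log\Lambda)$ |
| Any deterministic method, $\Lambda\ge m$ | $\rho\le c\sqrt{m/\log m}$ | $\exp(\Omega(m/\rho^2))$ |
| Algorithm 1, $s=1$ | $\mathcal O(\sqrt m)$ | $\mathcal O(m^7\log\log\Lambda)$ |
| Algorithm 1, $s=m$ | $\mathcal O(1)$ | $2^{\mathcal O(m)}\log\log\Lambda$ |
| Algorithm 2, randomized | $\mathcal O(1)$ | $\mathrm{poly}(m,\log\Lambda)$ |

### 1.3 Assumptions and Notation

**Assumption 1.1.** The function $f$ is differentiable and $f(x^0)-\inf f\le\Delta$. For a given $\Lambda\ge4$, the set $\mathcal T$ of valid vectors in $[1/\Lambda,1]^m$ is nonempty.

A query returns $f(x)$ and $\nabla f(x)$. Our methods use $\epsilon$ and $\Lambda$, but not $\Delta$. The guarantees concern the best iterate, which may depend on $\theta$. If $\theta$ is valid and $0<\theta'\le\theta$, then $\theta'$ is valid.

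At the current iterate $x$, we write $g=\nabla f(x)$ and $a_i=g^TP_ig$, so that $\|g\|_\theta^2=\langle a,\theta\rangle$. We also write $t_-=\max\{-t,0\}$ and $t_+=\max\{t,0\}$. All unspecified constants are absolute.

## 2 Region-based Adaptation for Many Parameters

### 2.1 A Deterministic Method

The region $E$ is a finite set of candidates. Fix an integer $s\in[1,m]$ and put
$$\kappa=\frac{\epsilon^2}{4m},\qquad \eta_s=\frac15\sqrt{\frac sm},\qquad M=\Big(\frac{em}s\Big)^{2s},$$
$$\phi(z)=\frac1\kappa\Big[f\Big(x-\kappa\sum_{i:a_i>0}\frac{z_i}{a_i}P_ig\Big)-f(x)\Big].$$

Suppose that every $\theta\in E$ has $\langle a,\theta\rangle>\epsilon^2/2$. Then $\sum_i\lfloor a_i\theta_i/\kappa\rfloor\ge m$. So we can assign to each $\theta$ an integer vector $w(\theta)$ with
$$0\le w_i(\theta)\le a_i\theta_i/\kappa,\qquad \|w(\theta)\|_1=m .$$

Sort the support of such a vector $w$ by decreasing value, breaking ties by index. Split it into consecutive groups of $s$ indices, the last of which may be smaller. The restrictions of $w$ to these groups are its *pieces*. For a piece $u$, let $w^{>u}$ be the sum of the later pieces.

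For $\theta$ uniform on $E$, let $\pi(u)$ be the probability that $u$ is a piece of $w(\theta)$. Let $\bar w^u$ be the mean of $w(\theta)^{>u}$ given this event. With $0/0=0$, define
$$\Gamma(w)=\sum_{u\text{ a piece of }w}\Big[\frac{s}{m^2}\sum_j\frac{(w_j^{>u})^2}{\bar w^u_j}+\frac1{M\pi(u)}\Big].$$
A small score means that a failure of $w$ will be informative about many candidates.

> **Algorithm 1.** Start from $x=x^0$ and $E=\{1,\frac12,\dots,2^{-\lceil\log_2\Lambda\rceil}\}^m$. Repeat:
>
> 1. Delete every $\theta$ with $\langle a,\theta\rangle\le\epsilon^2/2$. Stop if $E$ is empty.
> 2. Choose $w\in\{w(\theta):\theta\in E\}$ minimizing $\Gamma$, and query $\phi(\eta_sw)$. If the value is at most $-\eta_sm/2$, move to the queried point.
> 3. Otherwise, let $u^1,u^2,\dots$ be the pieces of $w$. Put $z^0=0$ and query $z^l=\eta_s(u^1+\dots+u^l)$ for every $l$. Compute
> $$d^l=\nabla\phi(z^l)-\nabla\phi(z^{l-1}),\qquad e_l=\phi(z^l)-\phi(z^{l-1})-\eta_s\langle\nabla\phi(z^{l-1}),u^l\rangle .$$
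> Delete $\theta$ if some $u^l$ is a piece of $w(\theta)$ and one of the following inequalities fails:
> $$e_l\le\tfrac12\eta_s^2\|u^l\|_1,\qquad \sum_jw(\theta)^{>u^l}_j(d^l_j)^2\le\eta_s^2\|u^l\|_1.\tag{1}$$

### 2.2 A Randomized Method

Now $E$ is an ellipsoid of symmetric $m\times m$ matrices $Q'$, in the coordinates $(Q'_{ij})_{i\le j}$. It is meant to contain $\theta\theta^T$. The reason for this lifting is that curvature along the step $P_\theta g$ is linear in $\theta\theta^T$.

To *cut* with a linear inequality means to shift it so that it passes through the center of $E$, and then to replace $E$ by the smallest ellipsoid containing the retained half. For a positive definite center $Q$ with nonnegative entries, define
$$\alpha=\sqrt{a^TQa},\qquad\sigma_i=\sqrt{Q_{ii}},\qquad\Sigma_{ij}=\frac{Q_{ij}}{\sigma_i\sigma_j},\qquad b_i=\frac{\sigma_ia_i}\alpha,$$
$$\psi(z)=\frac1\alpha\Big[f\Big(x-\sum_iz_i\sigma_iP_ig\Big)-f(x)\Big].$$
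Then $\nabla\psi(0)=-b$, $b^T\Sigma b=1$, $\operatorname{tr}\Sigma=m$ and $\|b\|\le1$.

Let $\delta\in(0,1)$ be the failure probability, and let $\nu_0$ be a large absolute integer. Iteration $t$ uses
$$\nu=\nu_0+m+\lceil\log_2(t^2/\delta)\rceil,\qquad R=\nu^7,\qquad\eta=10^{-3}.$$
A point $z$ is *regular* if
$$|\psi(z)+\langle b,z\rangle|\le\nu^4\max\{1/R,\|z\|_\infty\}^2 .$$
A *violation along $e_i$* is a pair of points $y,\ y+re_i$ with
$$|\psi(y+re_i)-\psi(y)-r\partial_i\psi(y)|>r^2/2 .$$
Below, $Z\sim\mathcal N(0,\Sigma)$, $\xi,\xi_l\sim\mathcal N(0,I)$ and $\tau\sim\mathrm{Unif}[0,R]$ are drawn afresh at each use.

> **Algorithm 2.** Start from $x=x^0$ and the ball $E$ of radius $m$ about $0$. For $t=1,2,\dots$, until $g=0$ or $K=\lceil4m^4\ln(33m^3\Lambda^2)\rceil$ cuts have been made:
>
> 1. Let $Q$ be the center of $E$. If one of the following cases applies, make one such cut and go to the next $t$.
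>    - If $u^TQu\le0$ for some $u\ne0$, cut with $u^TQ'u\ge0$.
>    - If $Q_{ij}<0$, cut with $Q'_{ij}\ge0$.
>    - If $a^TQa<\epsilon^4/4$, cut with $a^TQ'a\ge\epsilon^4/4$.
> 2. Query $\psi(\eta Z+\xi/R)$.
> 3. With probability $R^{-26}$, perform an *audit*.
>    - Take $y=0$ or $y=\tau Z$, each with probability $\frac12$. Query $z_l=y+\xi_l/R$ for $l=1,\dots,R^{26}$.
>    - If some $z_l$ is not regular, apply Lemma 3.5 to one such point. If this finds a violation along $e_i$, cut with $Q'_{ii}\le Q_{ii}$.
>    - If all $z_l$ are regular and all $|\psi(z_l)|\le R^3$, let $\hat H$ be the average of $R^2\psi(z_l)(\xi_l\xi_l^T-I)$. If $|\operatorname{tr}(\Sigma\hat H)|>2$, cut with the side of the following inequality that $Q$ violates:
>    $$|\operatorname{tr}(S\hat H)|\le\frac{1+b^TSb}2+\frac{\operatorname{tr}S}m,\qquad S_{ij}=\frac{Q'_{ij}}{\sigma_i\sigma_j}.\tag{2}$$
> 4. Move to the point of least value among $x$ and the points just queried.

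The right side of (2) equals $2$ at $Q'=Q$. In real arithmetic, every step takes polynomial time.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Both methods work in the span of $P_1g,\dots,P_mg$, where validity takes a diagonal form.

**Lemma 3.1 (Restriction).** Let $\theta$ be valid, and omit the indices with $a_i=0$. The function $z\mapsto f(x-\sum_iz_iP_ig)$ has a $1$-Lipschitz gradient with respect to the norm $(\sum_iz_i^2a_i/\theta_i)^{1/2}$ and its dual.

### 3.2 Lower Bound for Deterministic Methods

**Theorem 3.1.** There are constants $c_1,C_1>0$ with the following property. Suppose that
$$\mu:=\min\{\Lambda,\ N,\ m/\ln N\}\ge C_1 .$$
Then, in the block case with sufficiently large blocks, for every deterministic method there are $f$ satisfying Assumption 1.1 and $\theta\in\mathcal T$ such that none of the first $c_1N\sqrt\mu$ queries serves $\theta$. The method may know $\Delta$, $\epsilon$ and $\Lambda$.

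We run the method on a function whose curvature is too large by a factor $J\approx\sqrt\mu$ and is spread evenly over the blocks. We then show that its finitely many answers also fit a function for which a random half of the blocks allow step size $1$.

To keep this second function bounded below, we need a hard instance with unusually small gradients. Call $h$ a *zero-chain* for an ordered partition of its coordinates if $\nabla h(x)$ is supported on the first $t$ groups whenever $x$ is supported on the first $t-1$.

**Lemma 3.2 (A chain with small gradients).** There is $C_0\ge1$ such that the following holds. For integers $J\ge1$ and $n\ge J^2$ with $4\mid n$, there is a zero-chain $h$ on $\mathbb R^{J(n+1)}$ with more than $Jn/4$ groups such that:

- $\nabla h$ is $C_0$-Lipschitz, $\|\nabla h\|^2\le C_0n$, and $h(0)-\inf h\le C_0Jn$;
- $\|\nabla h(x)\|\ge\frac12$ whenever $x$ vanishes on the last group.

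We also use the extension theorem of Wells (1973), in the explicit form of Azagra, Le Gruyer and Mudarra (2018). Consider a Euclidean norm $|\cdot|$ with dual $\|\cdot\|$, and finitely many triples $(x^t,f^t,g^t)$ satisfying, for all $t,r$,
$$f^t-f^r-\tfrac12\langle g^t+g^r,x^t-x^r\rangle+\tfrac14\|g^t-g^r\|^2\le\tfrac14|x^t-x^r|^2.\tag{3}$$
Put $p(x)=\min_t\{f^t+\langle g^t,x-x^t\rangle+\frac12|x-x^t|^2\}$. Then
$$f=\operatorname{conv}\big(p+\tfrac12|\cdot|^2\big)-\tfrac12|\cdot|^2$$
has a $1$-Lipschitz gradient and matches all the triples. Here $\operatorname{conv}$ denotes the convex envelope. The formula also gives
$$\inf f\ge\inf p=\min_t\{f^t-\tfrac12\|g^t\|^2\}.\tag{4}$$

*Proof of Theorem 3.1.* Let $n$ be the largest multiple of $4$ not exceeding $N/(14C_0)$. Put $J=\lfloor c\sqrt\mu\rfloor$ and $T=Jn/4$. For small $c$ and large $C_1$, we have $1\le J\le\sqrt n$ and $c_1N\sqrt\mu\le T\le N^2-1$. We also have
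$$\gamma:=\frac2{\sqrt\Lambda}+2\sqrt{\frac{\ln(T+1)}m}\le\frac5{\sqrt\mu}\le\frac1{2C_0J}.$$

*The transcript.* Let each block $x_i$ have dimension $J(n+1)+T$, and take $x^0=0$. For a matrix $V$ with $J(n+1)$ orthonormal columns, set
$$Wx=\frac1{\sqrt m}V^T\sum_{i=1}^mx_i,\qquad f_0(x)=\frac{9\epsilon^2}J\,h\Big(\frac J{3\epsilon}Wx\Big).$$
After query $x^t$, choose the columns of group $t$ orthogonal to the earlier columns and to the block sums of $x^1,\dots,x^t$. After query $T$, choose the remaining columns in the same way.

Then $Wx^t$ is supported on the first $t-1$ groups. By the zero-chain property, each answer involves only columns already chosen. So $x^1,\dots,x^T$ are the method's queries on $f_0$, and $\|\nabla h\|\ge\frac12$ at each corresponding point.

*The step sizes.* Let the $\theta_i$ be independent and uniform on $\{1,1/\Lambda\}$. For a fixed $v$, Hoeffding's inequality shows that, with probability at least $1-(T+1)^{-2}$,
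$$\sum_{\theta_i=1}\|v_i\|-\sum_{\theta_i=1/\Lambda}\|v_i\|\le2\sqrt{\ln(T+1)}\,\|v\| .$$
The second sum is at most $\sqrt{m/\Lambda}\,|v|_\theta$, and $\|v\|\le|v|_\theta$. On this event, therefore,
$$\|Wv\|\le m^{-1/2}\sum_i\|v_i\|\le\gamma|v|_\theta.\tag{5}$$
With probability greater than $\frac12$, (5) holds for all differences of $x^0,\dots,x^T$. With probability at least $\frac12$, at least half of the $\theta_i$ equal $1$. Fix $\theta$ with both properties.

For every $q$, we then have $\frac12\|q\|^2\le\|W^Tq\|_\theta^2\le\|q\|^2$. In particular, $\|\nabla f_0(x^t)\|_\theta\ge3\epsilon/(2\sqrt2)>\epsilon$.

*The objective.* Consider the triples of $f_0$ at $x^0,\dots,x^T$, with the norm $|\cdot|_\theta$. Put $L=C_0J$ and $v=x^t-x^r$. The left side of (3) is at most
$$\Big(\frac L2+\frac{L^2}4\Big)\|Wv\|^2\le\frac34L^2\gamma^2|v|_\theta^2\le\frac14|v|_\theta^2 .$$
So the triples extend to a function $f$ for which $\theta$ is valid. By (4),
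$$f(0)-\inf f\le\big(9+\tfrac92\big)C_0n\epsilon^2\le\Delta .$$
The method makes the same queries on $f$ as on $f_0$, and none of them serves $\theta$. ∎

### 3.3 Query Complexity of the Deterministic Method

**Lemma 3.3 (A failure removes many candidates).** Step 3 of Algorithm 1 deletes no valid vector, and it deletes at least a fraction $1/(8m^3M)$ of $E$.

**Theorem 3.2.** Under Assumption 1.1, Algorithm 1 stops after at most
$$40\sqrt{m/s}\;N+\mathcal O\big(m^5(em/s)^{2s}\log\log\Lambda\big)$$
queries, and every $\theta\in\mathcal T$ is served by one of its iterates.

*Proof.* An accepted step costs one query and lowers $f$ by at least $\kappa\eta_sm/2=\epsilon^2\sqrt{s/m}/40$. A rejected step costs at most $m$ queries. By Lemma 3.3, there are at most $1+8m^4M\ln(2+\log_2\Lambda)$ rejected steps.

For $\theta\in\mathcal T$, the initial grid contains a valid $\theta'$ with $\theta/2\le\theta'\le\theta$. Only step 1 can delete $\theta'$, and when it does, $\langle a,\theta\rangle\le\epsilon^2$. ∎

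**Corollary 3.1 (Ratio against overhead).** There is $c>0$ such that, for $\Lambda\ge m$ and $40\le\rho\le c\sqrt{m/\ln m}$, the least overhead $B$ of a deterministic method with ratio $\rho$ satisfies
$$\exp\big(\Omega(m/\rho^2)\big)\le B\le m^5\exp\big(\mathcal O(m\rho^{-2}\log\rho)\big)\log\log\Lambda .$$
The lower bound also holds for $1\le\rho<40$, under the same upper limit on $\rho$.

*Proof.* For the upper bound, take $s=\lceil1600m/\rho^2\rceil$.

For the lower bound, put $A=\max\{C_1,4/c_1^2\}$ and $N=\exp(m/(A\rho^2))$. For small $c$ we have $N\ge m\ge A\rho^2$, so $\mu=A\rho^2$. Theorem 3.1 gives $\rho N+B\ge2\rho N$. ∎

The exponential overhead also describes the blockwise form of $(L_0,L_1)$-smoothness. Suppose that
$$f(x+v)\le f(x)+\langle g,v\rangle+\frac12\sum_i\big(L_{0,i}+L_{1,i}\|g_i\|\big)\|v_i\|^2\quad\text{whenever }\max_iL_{1,i}\|v_i\|\le1,$$
with unknown $L_{0,i}\in[1,\Lambda]$ and $L_{1,i}\in\{0\}\cup[1/\Lambda,\Lambda]$.

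**Corollary 3.2.** A deterministic method finds a point with
$$\sum_i\frac{\|g_i\|^2}{L_{0,i}+L_{1,i}\|g_i\|}\le\epsilon^2$$
within $40N+2^{\mathcal O(m)}\log\log\Lambda$ queries. For $\Lambda\ge m$, every deterministic method with constant ratio has overhead $2^{\Omega(m)}$.

*Proof.* Run Algorithm 1 with $s=m$ on a dyadic grid of the $2m$ parameters. At each iterate, a candidate is represented by $\theta_i=1/(L_{0,i}+L_{1,i}\|g_i\|)$.

There is now a single piece, so the second inequality in (1) is vacuous. For the true parameters rounded upward, the first follows from the assumed bound, because $w(\theta)=w$ implies $\|v_i\|\le\theta_i\|g_i\|$ for the trial step $v$. The counting is unchanged. The lower bound is the case $L_{1,i}=0$. ∎

### 3.4 Query Complexity of the Randomized Method

The key fact is that a Gaussian step descends as soon as one linear functional of the Hessian, its trace against the covariance, is bounded. The constants do not depend on $m$.

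**Lemma 3.4 (Gaussian descent).** Let $\Phi:\mathbb R^m\to[-R^3,R^3]$ be smooth with bounded derivatives, and put
$$\ell(\tau)=\Big(\mathbb E\big[\operatorname{tr}(\Sigma\nabla^2\Phi(\tau Z))^2\big]\Big)^{1/2},$$
where the expectation is over $Z$. Suppose that
$$\Phi(0)\le\eta^2,\qquad\|\Sigma^{1/2}\nabla\Phi(0)\|\ge\tfrac12,\qquad\int_0^R(\ell(\tau)-3)_+\,d\tau\le\eta .$$
Then $\mathbb E\,\Phi(\eta Z)_-\ge10^{-5}$.

Estimating this trace directly could take a number of samples polynomial in $\Lambda$. The next lemma avoids that cost by turning any unexpectedly large value into progress.

**Lemma 3.5 (Irregular points).** Given a point that is not regular, $\mathcal O(m^2\nu)$ further queries find either a violation along some $e_i$ or a point with $\psi<-2^\nu$.

**Lemma 3.6 (Audits are sound).** Conditionally on the past, with probability at least $1-2^{-\nu}$, any inequality used for a cut in step 3 holds at $\theta\theta^T$ for every valid $\theta$.

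**Lemma 3.7 (Descent or cut).** Consider an iteration that reaches step 2. Conditionally on the past, either $f$ decreases by at least $10^{-5}\alpha$ in expectation, or a cut is made with probability at least $\frac12R^{-48}$.

**Theorem 3.3.** Under Assumption 1.1, Algorithm 2 stops after an expected number of queries at most
$$\mathcal O(N)+\mathrm{poly}\big(m,\log\Lambda,\log(1/\delta)\big).$$
With probability at least $1-\delta$, every $\theta\in\mathcal T$ is served by one of its iterates.

*Proof.* We first prove correctness. Write $\nu_t$ for the value of $\nu$ in iteration $t$. Since $\sum_t2^{-\nu_t}\le\delta$, all audits are sound with probability at least $1-\delta$.

Suppose that they are sound and that no iterate serves some $\theta\in\mathcal T$. Then the method makes $K$ cuts, and each one preserves
$$\mathcal K=\operatorname{conv}\{\theta'\theta'^T:\theta/2\le\theta'\le\theta\}.$$
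Indeed, each such $\theta'$ is valid and has $\langle a,\theta'\rangle>\epsilon^2/2$ at every iterate. The initial ball also contains $\mathcal K$.

Let $p=m(m+1)/2$. A polynomial of degree two that vanishes on $\{2,3,4\}^m$ is zero. Hence the integer points $uu^T$, $u\in\{2,3,4\}^m$, affinely span $\mathbb R^p$, and their convex hull has volume at least $1/p!$. Taking $\theta'_i=\theta_iu_i/4$ gives
$$\operatorname{vol}\mathcal K\ge(16p\Lambda^2)^{-p}.$$
The initial volume is at most $(2m)^p$. Each cut multiplies it by at most $e^{-1/(2p+2)}$ (Grötschel et al., 1988). After $K$ cuts it is smaller than $\operatorname{vol}\mathcal K$, a contradiction.

We now bound the cost. Let $T$ be the number of iterations, truncated at an arbitrary fixed integer. At most $K$ iterations end in step 1. In the others, $\alpha\ge\epsilon^2/2$.

Since $f$ never increases, the first alternative of Lemma 3.7 holds in at most $2\cdot10^5N$ iterations in expectation. The expected number of iterations with the second alternative is at most
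$$\mathbb E\sum_{t\le T}2\nu_t^{336}\,\mathbf 1\{\text{cut at }t\}\le2K\,\mathbb E\nu_T^{336}.$$
Using $\log T\le\log K+(\log(T/K))_+$, we get
$$2K\nu_T^{336}\le T/2+\mathcal O\big(K(m+\log(K/\delta))^{336}\big).$$
Therefore
$$\mathbb ET=\mathcal O\big(N+K(m+\log(K/\delta))^{336}\big),$$
and monotone convergence removes the truncation. An audit costs at most $2R^{26}$ queries, so each iteration costs at most three queries in conditional expectation. ∎

For example, let $\Lambda=m$, let $\delta$ be constant, and let $N$ be a sufficiently large fixed power of $m$. Then $\mathcal O(N)$ randomized queries suffice, while every deterministic method needs $\Omega(N\sqrt{m/\log m})$.

## 4 Conclusion and Future Work

Region-based adaptation extends to any number of coupled step sizes on nonconvex problems. Deterministically, a constant ratio costs an overhead of $2^{\Theta(m)}$, and a polynomial overhead forces ratio $\tilde\Theta(\sqrt m)$. With Gaussian step sizes, a constant ratio and a polynomial overhead can be had together.

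These are statements about oracle complexity, and we report no experiments. Algorithm 1 enumerates an exponentially large grid. Algorithm 2 runs in polynomial time, but its constants and the degree of its overhead are far too large for practical use.

The optimal degree is open, as is the factor $\log\rho$ in Corollary 3.1. It is also open whether Theorem 3.3 extends to blockwise $(L_0,L_1)$-smoothness, since the audits use curvature bounds far from the current iterate.

## Appendix A: Missing Proofs

### A.1 Proof for Subsection 3.1

*Proof of Lemma 3.1.* For any vector $q$, two applications of Cauchy–Schwarz give
$$\Big\langle q,\sum_iz_iP_ig\Big\rangle\le\sum_i|z_i|\sqrt{a_i}\sqrt{q^TP_iq}\le\Big(\sum_i\frac{z_i^2a_i}{\theta_i}\Big)^{1/2}\|q\|_\theta .$$
So the map $z\mapsto\sum_iz_iP_ig$ has norm at most $1$ from the stated norm to $|\cdot|_\theta$. Its adjoint has the same norm, and the chain rule gives the claim. ∎

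### A.2 Proof for Subsection 3.2

*Proof of Lemma 3.2.* Fix smooth nondecreasing functions $\Psi:\mathbb R\to[0,1]$ and $\Xi:\mathbb R\to[0,4]$ with compactly supported derivatives. Require $\Psi=0$ on $(-\infty,\frac14]$, $\Psi=1$ on $[\frac12,\infty)$, and $\Xi(t)=t+2$ on $[-1,1]$.

For $y\in\mathbb R^n$ and $c\in\mathbb R$, with the convention $y_0=1$, put
$$G(y,c)=\frac1n\sum_{i=1}^n\Psi(y_{i-1})\Xi(y_i)+\Psi\Big(\frac1n\sum_{i=1}^n\Psi(y_i)\Big)\Xi\Big(\frac cn\Big)\in[0,8].$$
The variable $x$ consists of $J$ stages $(y^j,c_j)$. Define
$$q_j(x)=G(y^j,c_j)+\sum_{l<j}\big(40\,\Xi(c_l/n)-90\big),$$
$$h(x)=\chi(x)-n\max_\lambda\Big\{\langle\lambda,q(x)\rangle-\tfrac12\|\lambda\|^2\Big\}.$$
The maximum is over the probability simplex. The function $\chi\ge0$ is the Moreau envelope of the distance to the nonnegative orthant. Its gradient $-x_-/\max\{1,\|x_-\|\}$ is $1$-Lipschitz.

The maximizer $\lambda$ is the projection of $q$ onto the simplex. It is $1$-Lipschitz in $q$, and $\lambda_j=0$ whenever $q_j\le\max_lq_l-1$. Moreover,
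$$\nabla h=\nabla\chi-\sum_j\lambda_j\nabla(nq_j).$$

*Upper bounds.* The partial derivatives of $nG$ are $\mathcal O(1)$. Its Hessian is a tridiagonal matrix with entries $\mathcal O(1)$ plus a matrix with entries $\mathcal O(1/n)$. So each $nq_j$ has Hessian norm $\mathcal O(1)$.

The Jacobian of $nq$ has norm $\mathcal O(\sqrt n+J)=\mathcal O(\sqrt n)$. Hence $\lambda$ is $\mathcal O(1/\sqrt n)$-Lipschitz in $x$. It follows that $\|\nabla h\|=\mathcal O(\sqrt n)$ and that $\nabla h$ is $\mathcal O(1)$-Lipschitz. Finally, $|q_j|=\mathcal O(J)$ gives the bound on $h(0)-\inf h$.

*Zero-chain property.* Order the groups by stage. The groups of stage $j$ are the singletons $y^j_1,\dots,y^j_{n/4}$, followed by one group containing the rest of the stage.

Suppose that $x$ is supported before group $t$, which belongs to stage $k$. Then $c_l=0$ for $l\ge k$. For $j>k$ this gives $q_j\le q_k+8-10$, so $\lambda_j=0$. Since $\nabla\chi$ vanishes on zero coordinates, $\nabla h$ vanishes on the later stages.

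If group $t$ is the singleton $y^k_i$, then the second term of $G(y^k,c_k)$ vanishes near $x$. So do the summands of the first term with index greater than $i$. Hence $\nabla h$ vanishes after group $t$.

*Lower bound on the gradient.* All partial derivatives of $\chi$ and of the $-q_j$ are nonpositive, so no terms cancel. If a coordinate of $x$ is below $-1$, then $\|\nabla h\|\ge\|\nabla\chi\|=1$.

Otherwise, let $j$ be the first index with $\lambda_j>0$. We claim that $c_j<n/2$. For $j=J$ this holds because $c_J=0$. For $j<J$, the inequality $c_j\ge n/2$ would give $q_{j+1}\ge q_j+10-8$, and thus $\lambda_j=0$. Therefore $\Xi'(c_j/n)=1$ and $-\partial_{c_j}h\ge40(1-\lambda_j)$.

Also, some partial derivative of $nG(y^j,c_j)$ is at least $1$. Take the first coordinate with $y^j_i<\frac12$, or $c_j$ if there is none. Thus $\|\nabla h\|\ge\max\{\lambda_j,40(1-\lambda_j)\}\ge\frac12$. ∎

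### A.3 Proof for Subsection 3.3

*Proof of Lemma 3.3.* Let $\theta$ be valid and put $\omega_i=a_i\theta_i/\kappa\ge w_i(\theta)$. By Lemma 3.1, $\phi$ has a $1$-Lipschitz gradient for the norm $(\sum_iz_i^2/\omega_i)^{1/2}$. If $u^l$ is a piece of $w(\theta)$, then the squared norm of $\eta_su^l$ is at most $\eta_s^2\|u^l\|_1$. This gives both inequalities in (1), so $\theta$ is not deleted.

*The chosen vector has a small score.* Because pieces are sorted, every entry of $w(\theta)^{>u}$ is at most $\|u\|_1/s$. Hence
$$\mathbb E\sum_{u}\sum_j\frac{(w(\theta)_j^{>u})^2}{\bar w_j^u}\le\sum_u\pi(u)\frac{m\|u\|_1}s=\frac{m^2}s .$$
The number of possible pieces is at most $\sum_{j=1}^s\binom mj^2\le M$. Thus $\mathbb E\,\Gamma(w(\theta))\le2$, and the chosen $w$ satisfies
$$\sum_l\sum_j\frac{(w_j^{>u^l})^2}{\bar w_j^{u^l}}\le\frac{2m^2}s,\qquad\pi(u^l)\ge\frac1{2M}.\tag{6}$$

*A rejection implicates some piece.* Let $I_l$ be the support of $w^{>u^l}$, and put $\beta_l=\sum_{j\in I_l}\bar w_j^{u^l}(d_j^l)^2$. Suppose that, for all $l$,
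$$e_l\le\tfrac12\eta_s^2\|u^l\|_1\qquad\text{and}\qquad\beta_l\le2\eta_s^2\|u^l\|_1 .$$
We have $\partial_i\phi(0)=-1$ on the support of $w$. Telescoping, Cauchy–Schwarz and (6) then give
$$\phi(\eta_sw)=-\eta_sm+\sum_le_l+\eta_s\sum_l\langle d^l,w^{>u^l}\rangle\le-\eta_sm+\frac{\eta_s^2m}2+2\eta_s^2m\sqrt{\frac ms}\le-\frac{\eta_sm}2 .$$
The step would have been accepted. So one of the two suppositions fails for some $l$.

*Counting deletions.* If the bound on $e_l$ fails, then every candidate with piece $u^l$ is deleted, and (6) gives the claim.

If the bound on $\beta_l$ fails, condition on $u^l$ being a piece of $w(\theta)$. The variable
$$X=\sum_{j\in I_l}w(\theta)_j^{>u^l}(d_j^l)^2$$
then has mean $\beta_l$. By (6) and integrality, $\bar w_j^{u^l}\ge1/(2m^2)$ on $I_l$, so $X\le2m^3\beta_l$. Consequently $X>\beta_l/2>\eta_s^2\|u^l\|_1$ with conditional probability at least $1/(4m^3)$. These candidates are deleted, and $\pi(u^l)\ge1/(2M)$ completes the proof. ∎

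### A.4 Proofs for Subsection 3.4

Throughout, $m\le\nu$ and $\nu\ge\nu_0$ is large. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

*Proof of Lemma 3.4.* After composing $\Phi$ with $\Sigma^{1/2}$, we may assume $\Sigma=I$. Put $F_\tau(z)=\Phi(\tau z)$ and $G_\tau(z)=\operatorname{tr}\nabla^2\Phi(\tau z)$, so that $\|G_\tau\|_2=\ell(\tau)$ under the standard Gaussian measure.

Let $\Pi_k$ be the orthogonal projection onto the Hermite polynomials of degree $k$. The self-adjoint operator $\mathcal A=z\cdot\nabla-\operatorname{tr}\nabla^2$ acts on these as multiplication by $k$. Since $\tau\partial_\tau F_\tau=\mathcal AF_\tau+\tau^2G_\tau$, we obtain
$$\partial_\tau\big(\tau^{-k}\Pi_kF_\tau\big)=\tau^{1-k}\Pi_kG_\tau.\tag{7}$$
The hypothesis on $\ell$ gives
$$\int_0^\eta\ell\,d\tau\le4\eta,\qquad\int_\eta^R\tau^{-2}\ell\,d\tau\le\frac4\eta .$$

For $k=0$ and $k=1$, integrate (7) over $(0,\eta)$. As $\tau\to0$, we have $\Pi_0F_\tau\to\Phi(0)$ and $\tau^{-1}\Pi_1F_\tau\to\langle\nabla\Phi(0),z\rangle$. Therefore
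$$\mathbb EF_\eta\le5\eta^2,\qquad\|\Pi_1F_\eta\|_2\ge\eta/2-4\eta^2 .$$

For $k\ge3$, integrate over $(\eta,R)$ instead:
$$\Pi_kF_\eta=(\eta/R)^k\Pi_kF_R-\int_\eta^R(\eta/\tau)^k\,\tau\,\Pi_kG_\tau\,d\tau .$$
Orthogonality and Minkowski's inequality give
$$\Big\|\sum_{k\ge3}\Pi_kF_\eta\Big\|_2\le\eta^3+\eta^3\int_\eta^R\tau^{-2}\ell\,d\tau\le5\eta^2 .$$

The remaining part $q=\Pi_1F_\eta+\Pi_2F_\eta$ is a quadratic polynomial with mean zero. Gaussian hypercontractivity gives $\|q\|_4\le3\|q\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|q\|_2\le9\|q\|_1$. Since $\mathbb Eq_-=\|q\|_1/2$,
$$\mathbb E(F_\eta)_-\ge\frac{\eta/2-4\eta^2}{18}-10\eta^2\ge10^{-5}.\qquad∎$$

*Proof of Lemma 3.5.* Let $z$ be the given point. Put $r=\max\{1/R,\|z\|_\infty\}$ and $z^i=(z_1,\dots,z_i,0,\dots,0)$. Query the following points:

- $z^{i-1}\pm z_ie_i$, for all $i$;
- $z^i+re_j$, for $0\le i<j$;
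- $z^{i-1}+2^kr(pe_i+qe_j)$, for $1\le i<j$, $0\le k\le2\nu$ and $p,q\in\{-1,0,1,2\}$.

Suppose that these points and $0$ contain no violation, and that $F:=\psi+2^\nu$ is nonnegative on them. We show that $z$ is regular.

Among these points, every second difference along an axis with step $t$ is at most $t^2$ in absolute value. Using $F(y-te_i)\ge0$, we get
$$F(y+te_i)\le2F(y)+t^2.\tag{8}$$
By induction, $F(z^i)\le2^m(2^\nu+r^2)\le t_*^2$, where $t_*=4^\nu r$.

Fix $i<j$ and $y=z^{i-1}$. Let $D_i^t$ be the forward difference along $e_i$ with step $t$, and put $X(t)=t^{-2}D_i^tD_j^t\psi(y)$. By (8), the four values of $F$ entering $X(t_*)$ are at most $t_*^2$, $3t_*^2$, $3t_*^2$ and $7t_*^2$. Hence $|X(t_*)|\le8$. The identity
$$D_i^{2t}D_j^{2t}-4D_i^tD_j^t=(D_i^t)^2D_j^{2t}+2D_i^t(D_j^t)^2$$
gives $|X(2t)-X(t)|\le\frac32$ at each queried scale. Thus $|X(r)|\le8+3\nu$.

Put $u(t)=D_j^r\psi(y+te_i)$. As there is no violation, $|u(t)-u(0)-tu'(0)|\le t^2$ for $t\in\{r,z_i\}$. The case $t=r$ gives $|u'(0)|\le(9+3\nu)r$. The case $t=z_i$ then gives
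$$|D_j^r\psi(z^i)-D_j^r\psi(z^{i-1})|\le(10+3\nu)r^2 .$$

Sum this over $i<j$, and use $|D_j^r\psi-r\partial_j\psi|\le r^2/2$ at $0$ and at $z^{j-1}$. The result is
$$|\partial_j\psi(z^{j-1})+b_j|\le\big(m(10+3\nu)+1\big)r .$$
Telescoping along $z^0,\dots,z^m$ now yields
$$|\psi(z)+\langle b,z\rangle|\le m\big(m(10+3\nu)+\tfrac32\big)r^2\le\nu^4r^2 .\qquad∎$$

For the last two proofs, let $\tilde\psi$ be $\psi$ clipped to $[-R^3,R^3]$, and put $\Phi(y)=\mathbb E\tilde\psi(y+\xi/R)$. Differentiating the Gaussian density gives
$$\nabla\Phi(y)=R\,\mathbb E[\tilde\psi(y+\xi/R)\xi],\qquad\nabla^2\Phi(y)=R^2\,\mathbb E[\tilde\psi(y+\xi/R)(\xi\xi^T-I)].$$
In the same way, $|\partial_u^2\Phi|\le2R^5$ and $|\partial_u^4\Phi|\le5R^7$ for every unit vector $u$.

Define $\hat H$ using $\tilde\psi$. This agrees with the algorithm whenever the algorithm forms $\hat H$. Each entry averages $R^{26}$ independent variables of subexponential norm $\mathcal O(R^5)$. Bernstein's inequality and a union bound give, for every $y$,
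$$\Pr\big(\|\hat H-\nabla^2\Phi(y)\|>1/R\big)\le e^{-R}.\tag{9}$$

*Proof of Lemma 3.6.* Let $\theta$ be valid and put $w_i=\theta_i/\sigma_i$. By Lemma 3.1, the derivative of $\psi$ along any line with direction $v$ is Lipschitz with constant $\sum_iv_i^2b_i/w_i$. A violation along $e_i$ therefore implies $w_i<b_i\le1$, that is, $\theta_i^2<Q_{ii}$.

It remains to treat (2). Condition on $y$, and put $\zeta=\Pr(|\psi(y+\xi/R)|>R^3)$. If $\zeta>R^{-25}$, then the audit forms $\hat H$ with probability at most $e^{-R}$. So assume $\zeta\le R^{-25}$.

Put $u=w/\|w\|$ and $t=R^{-4}$. Shifting $y+\xi/R$ by $\pm tu$ changes its density by a likelihood ratio with second moment $e^{t^2R^2}\le e$. By Cauchy–Schwarz, clipping occurs at one of the three points $y+\xi/R$ and $y+\xi/R\pm tu$ with probability at most $5\sqrt\zeta$. Hence
$$|\Phi(y+tu)+\Phi(y-tu)-2\Phi(y)|\le t^2\frac{\langle b,w\rangle}{\|w\|^2}+20R^3\sqrt\zeta .$$
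Taylor's formula gives
$$|u^T\nabla^2\Phi(y)u|\le\frac{\langle b,w\rangle}{\|w\|^2}+20R^{-3/2}+\frac5{12R}\le\frac{\langle b,w\rangle}{\|w\|^2}+\frac1R .$$

Outside the event in (9), which does not depend on $\theta$, we conclude that
$$|w^T\hat Hw|\le\langle b,w\rangle+\frac{2\|w\|^2}R\le\frac{1+\langle b,w\rangle^2}2+\frac{\|w\|^2}m .$$
This is (2) at $Q'=\theta\theta^T$. Finally, $e^{-R}\le2^{-\nu}$. ∎

*Proof of Lemma 3.7.* Call an audit *productive* if it makes a cut or finds a value below $-2^\nu$.

Suppose first that an audit is productive with probability at least $R^{-22}$. Then the iteration produces one of these two outcomes with probability at least $\frac12R^{-48}$. Since $2^{\nu-1}R^{-48}\ge1$, either outcome gives the claim.

Suppose now that this probability is below $R^{-22}$. We verify the hypotheses of Lemma 3.4 for $\Phi$.

*Conditions at the origin.* By Lemma 3.5, $\xi/R$ fails to be regular with probability at most $2R^{-22}$. Put $Y=\tilde\psi(\xi/R)+\langle b,\xi\rangle/R$.

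If $\xi/R$ is regular and $\|\xi\|_\infty\le\nu$, then $|Y|\le\nu^6R^{-2}$. The complementary event has probability at most $R^{-21}$, and $\|Y\|_4\le2R^3$. Hölder's inequality gives $\|Y\|_2\le2\nu^6R^{-2}$. Therefore
$$|\Phi(0)|=|\mathbb EY|\le\eta^2,\qquad\|\nabla\Phi(0)+b\|=R\,\|\mathbb E[Y\xi]\|\le2/\nu .$$
Since $\|\Sigma^{1/2}b\|=1$ and $\|\Sigma\|\le\nu$, we get $\|\Sigma^{1/2}\nabla\Phi(0)\|\ge\frac12$.

*The trace condition.* Take $y=\tau Z$. Given $\tau$, each coordinate of $z_l$ is a centered Gaussian with variance at most $2R^2$. So all samples satisfy $\|z_l\|_\infty\le\nu R$, except with probability at most $2mR^{26}e^{-\nu^2/4}$. A regular point in this range has $|\psi|\le m\nu R+\nu^6R^2\le R^3$.

Suppose that all samples are in this range, that the event in (9) does not occur, and that $|\operatorname{tr}(\Sigma\nabla^2\Phi(y))|>3$. Then either some sample is not regular, or $\hat H$ is formed and $|\operatorname{tr}(\Sigma\hat H)|>3-m/R>2$. In both cases the audit is productive. Consequently
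$$\Pr\big(|\operatorname{tr}(\Sigma\nabla^2\Phi(\tau Z))|>3\big)\le R^{-21}.$$
The trace is always at most $2mR^5\le R^6$ in absolute value. The triangle inequality in $L^2$ and Jensen's inequality in $\tau$ give
$$\int_0^R(\ell(\tau)-3)_+\,d\tau\le R\cdot R^6\cdot R^{-21/2}\le\eta .$$

Lemma 3.4 now applies. Clipping does not increase the negative part, so Jensen's inequality in $\xi$ gives
$$\mathbb E\,\psi(\eta Z+\xi/R)_-\ge\mathbb E\,\tilde\psi(\eta Z+\xi/R)_-\ge\mathbb E\,\Phi(\eta Z)_-\ge10^{-5}.$$
Steps 2 and 4 therefore lower $f$ by at least $10^{-5}\alpha$ in expectation. ∎
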